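\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Asymptotic Normality for\\ Off-Policy Evaluation with Batch-Adaptive Annotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the rewards of a sequential decision process are recorded as text, evaluating a new policy requires expert labels, and only some records can be labeled. Chae, Nwankwo, Qin and Zhou learn the labeling probabilities in batches. Their main theorem says that the resulting cross-fitted estimator is asymptotically normal, with the variance of the limiting pooled design. We give a short, self-contained proof. It needs no coupling to a non-adaptive experiment and no term-by-term expansion of the bias. The true score is centered under every design, and one telescoping identity gives the bias of the fitted score over all stages and batches. The identity also identifies a condition that the original proof uses implicitly: the batch proportions must be within $O(n^{-1/2})$ of those defining the target of the fitted labeling probabilities. This holds for the proposed algorithm, and an example shows that it cannot be dropped. We also give a short proof of the accompanying optimal allocation theorem, for every horizon.
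\end{abstract}

\section{Introduction}

Off-policy evaluation uses trajectories collected under one decision rule to estimate the value of another. In health and social services the outcomes along a trajectory often sit in written notes. A model can read all the notes but may be biased, while an expert is reliable but can read only a few. \citet{chae2026}, henceforth CNQZ, combine the two in a doubly robust estimator. They find the annotation probabilities that minimize its variance (their Theorem~1) and learn these probabilities over successive batches. Their main result (their Theorem~2) is a central limit theorem for the estimator computed from all batches.

Two features make that theorem delicate. Later annotations depend on earlier data. Also, every unit is weighted by an estimate of the \emph{pooled} annotation probability, which is the wrong weight within any single batch. CNQZ couple the experiment to a counterfactual non-adaptive one and bound the effect of the annotations on which the two disagree. They then draw on a separate analysis of the non-adaptive case, which expands the error of each increment into six terms and the bias into seven sums.

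We work only with the annotations actually drawn, and we leave the increments unexpanded. With the true nuisance functions, the score is centered under every design and its variance is linear in the design. This gives the normal limit. With fitted nuisance functions, the bias is also linear in the design. We average it over a fold before bounding anything, and it telescopes to the full-data bias plus one product of errors per stage; see \eqref{eq:drift}. The proof is in Appendices~\ref{pf:lemma} and~\ref{pf:main}. It uses the Chebyshev, Jensen and Cauchy--Schwarz inequalities and characteristic functions. It invokes no result of CNQZ and no limit theorem for dependent data.

\section{Problem Setup}

\paragraph{Full-data target.}
A trajectory $X\sim P$ consists of states, actions and rewards $(S_t,A_t,R_t)_{t\le T}$, together with their text proxies. Each state has an always-observed part $S_t'$, through which the behavior policy $\pi_b$ and the evaluation policy $\pi_e$ act. The target is $\Phi=\E_{\pi_e}[\sum_{t=1}^T\gamma^{t-1}R_t]$. Let $\mu_t(S_t,A_t)$ be the density of $(S_t,A_t)$ under $\pi_e$ relative to its law under $\pi_b$.

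\begin{assumption}[Sequential ignorability, overlap and bounded rewards]\label{as:model}
Given the preceding states, actions and rewards, $A_t$ has law $\pi_b(\cdot\mid S_t')$, and $(R_t,S_{t+1})$ has a law that depends only on $(S_t,A_t)$ and not on the policy. Moreover $\pi_b\ge\varepsilon_b>0$, $\mu_t\le C_\mu$ and $0\le R_t\le R_{\max}$.
\end{assumption}

The non-Markovian case is included by letting $S_t$ stand for the whole history before $A_t$. Then $\mu_t=\prod_{j\le t}\pi_e(A_j\mid S_j')/\pi_b(A_j\mid S_j')$.

We write $Pf$, $P[f\mid\cdot\,]$ and $\|f\|$ for the mean, conditional mean and $L_2$ norm over a fresh trajectory, with any data-dependent functions held fixed. The symbol $\lesssim$ hides constants that do not depend on the sample size. Quantities with time index $T+1$ are zero. The value functions of $\pi_e$ are
\[
Q_t=P[R_t+\gamma V_{t+1}\mid S_t,A_t],\qquad V_t=\textstyle\sum_a\pi_e(a\mid S_t')\,Q_t(S_t,a),
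\]
and the full-data score of \citet{kallus2020} is
\[
\Gamma(\mu,Q)=V_1+\sum_{t=1}^T\gamma^{t-1}\mu_t\,(R_t+\gamma V_{t+1}-Q_t).
\]
Whenever $Q$ is replaced by a fit $\hat Q$, we replace $V$ by the corresponding $\pi_e$-average $\hat V$.

\paragraph{Sequential annotation.}
Let $\F_0$ be generated by $S_1$ and all the $S_t'$, actions and proxies. The $t$th annotation enlarges $\F_{t-1}$ to $\F_t=\sigma(\F_{t-1},R_t,S_{t+1})$. Annotation is \emph{reward-only} if the states are already $\F_0$-measurable. The indicator $C_t$ records whether stage $t$ is annotated. Annotation is forward monotone, meaning $1=C_0\ge C_1\ge\dots\ge C_T$. We take $\F_{-1}$ to be trivial.

\begin{definition}[Design]
A design is a sequence $1=\Lambda_0\ge\Lambda_1\ge\dots\ge\Lambda_T\ge0$ of functions of $X$ such that $\Lambda_t$ is $\F_{t-1}$-measurable. A unit is \emph{annotated according to} $\Lambda$ if $\E[C_t\mid X]=\Lambda_t(X)$ for all $t$.
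\end{definition}

In the notation of CNQZ, $\Lambda_t$ is the product $\Lambda_{1:t}=\lambda_1\cdots\lambda_t$ of the stagewise probabilities. The identity $\E[C_t\mid X]=\Lambda_t(X)$ is their annotation ignorability, multiplied over the first $t$ stages.

\section{Related Work}

\paragraph{Batch-adaptive experiments.}
Pooling the batches of an adaptive experiment goes back to \citet{hahn2011}. The scheme with independently evolving folds is due to \citet{li2024}, who compare the estimator with an oracle in a limiting non-adaptive experiment. \citet{nwankwo2025} treat single-stage annotation, and CNQZ treat sequential annotation. \citet{kluger2026} likewise pass to independent weights in their analysis of multiwave sampling. We know of no earlier proof of the theorem of CNQZ other than their own.

\paragraph{Martingale arguments and average designs.}
Martingale proofs are standard when each unit is weighted by its own recorded probability \citep{vanderlaan2008,cook2024}. Closest to our argument is \citet{kato2021}. For single-stage treatments, he compares the estimator with the true score on the realized data, weighted by the limit of the average propensity, and observes that this score is a martingale difference. We use the same comparison. His fits change over time, and he controls the resulting drift by a further assumption (his Assumption~4.2) or by freezing the outcome fit early. \citet{zhang2025} exploit linearity in the design, as we do, with a known average design and entropy conditions. Neither result contains the theorem considered here. What we add is that, when the fits are fixed within a fold, these ideas combine with telescoping to handle every annotation stage under the product rates of CNQZ.

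\paragraph{Double robustness and cross-fitting.}
Weighting martingale increments is the classical treatment of monotone missingness \citep{tsiatis2006}. The full-data bias formula, which we reprove, is due to \citet{kallus2020}. Conditioning on the training folds and applying Chebyshev's inequality is the usual cross-fitting argument \citep{chernozhukov2018}. Removing one batch at a time from a characteristic function is an elementary case of a classical method for martingales \citep{hall1980}.

\paragraph{Monotone control.}
Our proof of the allocation theorem solves a stopping problem at each probability level and then integrates over levels. This idea comes from monotone stochastic control \citep{baldursson1997,bank2004}. The allocation formula itself is due to CNQZ.

\section{Method}

We recall the estimator, the optimal design and the experiment. All proofs are deferred to the appendices.

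\subsection{Estimation from projection increments}\label{sec:estimator}

Let $m_j=P[\Gamma(\mu,Q)\mid\F_j]$ for $0\le j\le T$. CNQZ state their main theorem for these exact projections and assert it for reward-only annotation. We assume throughout only that every $\mu_t$ is $\F_0$-measurable. This covers reward-only annotation, and also joint annotation of rewards and states in the non-Markovian case.

Group the terms of the score by the annotation that reveals them. With
\[
U_t=(R_t,\,V_{t+1},\,Q_{t+1}),\qquad a_t=\gamma^{t-1}(\mu_t,\,\gamma\mu_t,\,-\gamma\mu_{t+1}),\qquad U_{t|j}=P[U_t\mid\F_j],
\]
we have
\begin{equation}\label{eq:m}
m_j=V_1-\mu_1Q_1+\sum_{t=1}^T a_t\cdot U_{t|j},\qquad U_{t|j}=U_t\ \text{ for } j\ge t.
\end{equation}
The first entry of $U_{t|j}$ is the reward prediction $b_t(\F_j)=P[R_t\mid\F_j]$. Given square-integrable fits $\hat\mu,\hat Q,\hat b$, where $\hat b_t(\F_j)=R_t$ for $j\ge t$, define $\hat m_j$ by substituting them in \eqref{eq:m}, with
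\[
\hat U_{t|j}=\bigl(\hat b_t(\F_j),\ P[\hat V_{t+1}\mid\F_j],\ P[\hat Q_{t+1}\mid\F_j]\bigr).
\]
In particular $\hat m_T=\Gamma(\hat\mu,\hat Q)$. For a fitted design $\hat\Lambda$, the score of a unit is
\begin{equation}\label{eq:score}
\hat m_0+\sum_{t=1}^T\frac{C_t}{\hat\Lambda_t}(\hat m_t-\hat m_{t-1}).
\end{equation}

\begin{remark}
Under reward-only annotation the last two entries of $\hat U_{t|j}$ are just $\hat V_{t+1}$ and $\hat Q_{t+1}$. Otherwise, taking them to be exact projections of the fits is the convention in the proof of Lemma~3 of CNQZ. If they are estimated as well, add their errors to $\Err_t$ below; the proof is unchanged.
\end{remark}

Set $m_{-1}=\hat m_{-1}=\Phi$, and let $D_t=m_t-m_{t-1}$ and $\hat D_t=\hat m_t-\hat m_{t-1}$ for $0\le t\le T$. Then \eqref{eq:score} equals $\Phi+\sum_{t=0}^TC_t\hat D_t/\hat\Lambda_t$. Write $\Delta f=\hat f-f$ and $\|\Delta b_t\|=\max_j\|\Delta b_t(\F_j)\|$, and put
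\[
\Err_t=\|\Delta b_t\|+\|\Delta Q_{t+1}\|+\|\Delta\mu_t\|+\|\Delta\mu_{t+1}\|.
\]
Apart from the boundedness of $\Gamma(\mu,Q)$, the next lemma is all that we need from the decision process.

\begin{lemma}[Nuisance errors]\label{lem:errors}
Suppose that Assumption~\ref{as:model} holds and the $\hat\mu_t$ are bounded by a constant. Then:
\begin{enumerate}
\item[(i)] $Pm_T=\Phi$, and $|P\Delta m_T|\lesssim\sum_{t=1}^T\|\Delta\mu_t\|\,(\|\Delta Q_t\|+\|\Delta Q_{t+1}\|)$.
\item[(ii)] $\|\Delta D_0\|\lesssim\|\Delta Q_1\|+\sum_{t=1}^T\Err_t$, and $\|\Delta D_j\|\lesssim\sum_{t=j}^T\Err_t$ for $j\ge1$.
\end{enumerate}
\end{lemma}

\subsection{Optimized allocation probabilities}

Let $\sigma_t^2=P[D_t^2\mid\F_{t-1}]=\Var(m_t\mid\F_{t-1})$. For a budget fraction $B\in(0,1)$, the design problem is
\begin{equation}\label{eq:opt}
\text{minimize }\ \sum_{t=1}^TP\frac{\sigma_t^2}{\Lambda_t}\quad\text{over designs with }\ \sum_{t=1}^TP\Lambda_t\le BT,\tag{OPT}
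\end{equation}
where $0/0=0$. For $z\ge0$, define backwards from $H_{T+1}=0$
\[
H_t(z)=\sigma_t^2-z+P[H_{t+1}(z)^+\mid\F_{t-1}].
\]
The following is Theorem~1 of CNQZ together with its extension to general $T$. It is not used in the proof of the main theorem.

\begin{theorem}[Optimal allocation]\label{thm:allocation}
Let the $\sigma_t^2$ be any nonnegative, integrable, $\F_{t-1}$-measurable functions. Each $H_t$, $t\le T$, has a unique root $z_t\ge0$. If $\beta>0$ is such that
\[
\Lambda_0^*=1,\qquad\Lambda_t^*=\min\bigl\{\Lambda_{t-1}^*,\sqrt{z_t/\beta}\bigr\}
\]
meets the budget with equality, then $\Lambda^*$ solves \eqref{eq:opt}. Such a $\beta$ exists when $BT<\sum_tP(z_t>0)$. Otherwise $\Lambda_t=\one\{z_t>0\}$ is optimal. If every $\sigma_t>0$ almost surely, the first case applies and the solution is almost surely unique.
\end{theorem}

For $T=2$ we have $z_2=\sigma_2^2$, and $z_1$ solves $z=\sigma_1^2+P[(\sigma_2^2-z)^+\mid\F_0]$. If $\sigma_2\le\sigma_1\le\sqrt\beta$ with $\sqrt\beta=P(\sigma_1+\sigma_2)/(2B)>0$, then $z_1=\sigma_1^2$, and we recover the Neyman form $\Lambda_t^*=\sigma_t/\sqrt\beta$.

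\subsection{Batch-adaptive experiment}

The $n$ units are divided in advance into $M$ batches and $K$ folds, with $M$ and $K$ fixed. Batch $\ell$ of fold $k$ has $n_{\ell k}$ units, where $n_{\ell k}/n\to\kappa_\ell/K>0$. Fold $k$ has $n_k=\sum_\ell n_{\ell k}$ units.

\begin{assumption}[Split batch-adaptive annotation]\label{as:experiment}
The folds are independent. Batch $\ell$ of fold $k$ uses a design $\Lambda^{\ell k}$ computed from the earlier batches of that fold. Given those batches, its units are independent, have trajectories with law $P$, and are annotated according to $\Lambda^{\ell k}$.
\end{assumption}

For each fold, $\hat\Lambda,\hat\mu,\hat Q,\hat b$ are fitted on the other folds; we suppress their dependence on $k$. The estimator $\hat\psi$ is the average of \eqref{eq:score} over all $n$ units, each scored with the fits for its fold.

\section{Analysis}

The remaining hypotheses are imposed for every batch $\ell$, fold $k$ and stage $t$.

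\begin{assumption}[Bounds and consistency]\label{as:consistency}
There are nonrandom designs $\Lambda^\ell$, with pooled design $\Lambda^\dagger=\sum_\ell\kappa_\ell\Lambda^\ell$, such that $\|\Lambda_t^{\ell k}-\Lambda_t^\ell\|$, $\|\hat\Lambda_t-\Lambda_t^\dagger\|$, $\|\Delta Q_t\|$ and $\Err_t$ are $o_p(1)$. For some constants $c>0$ and $C$, we have $\Lambda_t^\dagger\ge c$, $\hat\Lambda_t\ge c$ and $0\le\hat\mu_t\le C$.
\end{assumption}

\begin{assumption}[Product rates]\label{as:rates}
For $1\le j\le t$, each of the following is $o_p(n^{-1/2})$:
\[
\text{(R1)}\ \ \|\Delta\mu_t\|(\|\Delta Q_t\|+\|\Delta Q_{t+1}\|),\qquad
\text{(R2a)}\ \ \|\Lambda_j^{\ell k}-\Lambda_j^\ell\|\,\Err_t,\qquad
\text{(R2b)}\ \ \|\hat\Lambda_j-\Lambda_j^\dagger\|\,\Err_t.
\]
\end{assumption}

These follow from the hypotheses of CNQZ. Their (R2a) and (R2b) have the first factor $\sum_{s\le t}\|\Delta\lambda_s\|$. This dominates ours, because $|\prod x_s-\prod y_s|\le\sum|x_s-y_s|$ for numbers in $[0,1]$. We do not need their uniform bounds on $\hat Q$ and $\hat b$, or their lower bounds on the individual batch designs.

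Define the centered oracle score of unit $i$, \emph{using its realized annotations}, and the error in the batch proportions:
\[
Y_i=\sum_{t=0}^TC_{it}\,\frac{D_t}{\Lambda_t^\dagger}(X_i),\qquad
\delta_n=\max_{\ell,k}\Bigl|\frac{n_{\ell k}}{n_k}-\kappa_\ell\Bigr|.
\]

\begin{theorem}[Asymptotic normality]\label{thm:main}
Under Assumptions~\ref{as:model}--\ref{as:rates},
\begin{equation}\label{eq:linear}
\hat\psi-\Phi=\frac1n\sum_{i=1}^nY_i+o_p(n^{-1/2}+\delta_n),\qquad
\frac1{\sqrt n}\sum_{i=1}^nY_i\Longrightarrow\mathcal N(0,\sigma_*^2),
\end{equation}
where
\[
\sigma_*^2=\Var(m_0)+\sum_{t=1}^TP\,\frac{\Var(m_t\mid\F_{t-1})}{\Lambda_t^\dagger}.
\]
Moreover, $\sqrt n(\hat\psi-\Phi)\Longrightarrow\mathcal N(0,\sigma_*^2)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\delta_n=O(n^{-1/2})$, as when $n_{\ell k}=\kappa_\ell n/K$ up to rounding;
\item[(b)] \textup{(R2b)} is assumed with the finite-sample mixture $\sum_\ell(n_{\ell k}/n_k)\Lambda^\ell$ in place of $\Lambda^\dagger$.
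\end{enumerate}
\end{theorem}

\begin{remark}[Batch proportions]
CNQZ state only that the batch proportions converge. Their Algorithm~1, however, sets them equal to $\kappa_\ell$, and their proof cancels the first-order drift using the weights $\kappa_\ell$ exactly. Case (a) is their theorem under that convention. Case (b) is their theorem with arbitrarily slow convergence, when the error of $\hat\Lambda$ is measured from the finite-sample mixture used by \citet{li2024}. With slow convergence and errors measured from $\Lambda^\dagger$, the expansion \eqref{eq:linear} still holds, but the normal limit for $\hat\psi$ can fail.
\end{remark}

\begin{proposition}[The rate in case (a) is sharp]\label{prop:sharp}
Let $d_n\to0$ with $\sqrt n\,d_n\to\infty$. There is an experiment with $\delta_n\sim d_n$ and bounded fits in which Assumptions~\ref{as:model}--\ref{as:rates} hold, all three products in Assumption~\ref{as:rates} are zero, and $\sqrt n(\hat\psi-\Phi)\to\infty$ in probability.
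\end{proposition}

\section{Conclusion}

The limit theorem rests on two facts: the projection increments are centered under every design, and expectations are linear in the design. Together they let us analyze the adaptive experiment directly and treat all annotation stages at once.

\paragraph{Limitations.}
Like the theorem it reproves, Theorem~\ref{thm:main} concerns exact projections, a fixed horizon and a fixed number of batches. We do not treat the frozen-projection estimator, for which CNQZ give a separate result. Designs learned across folds, as in their experiments, violate Assumption~\ref{as:experiment} and are covered by neither proof.

\appendix

\section{Proofs of Method}

\subsection{Proof of Lemma~\ref{lem:errors}}\label{pf:lemma}

\begin{proof}
Jensen's inequality and $\pi_e\le\pi_b/\varepsilon_b$ give $\|\Delta V_t\|^2\le\varepsilon_b^{-1}\|\Delta Q_t\|^2$.

(i) The law of $(R_t,S_{t+1})$ given $(S_t,A_t)$ is the same under both policies. Hence, for any $\hat Q$,
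\[
P\,\Gamma(\mu,\hat Q)=\E_{\pi_e}\Bigl[\hat V_1+\sum_{t=1}^T\gamma^{t-1}(R_t+\gamma\hat V_{t+1}-\hat Q_t)\Bigr]=\Phi,
\]
where the fitted terms telescope because $\E_{\pi_e}\hat Q_t=\E_{\pi_e}\hat V_t$. Taking $\hat Q=Q$ gives $Pm_T=\Phi$. Therefore
\[
P\Delta m_T=P[\Gamma(\hat\mu,\hat Q)-\Gamma(\mu,\hat Q)]
=\sum_{t=1}^T\gamma^{t-1}P[\Delta\mu_t\,(R_t+\gamma\hat V_{t+1}-\hat Q_t)].
\]
Since $P[R_t+\gamma V_{t+1}-Q_t\mid S_t,A_t]=0$, the last factor may be replaced by $\gamma\Delta V_{t+1}-\Delta Q_t$. Now apply Cauchy--Schwarz.

(ii) Conditional expectation contracts $L_2$, so $\|\Delta U_{t|j}\|\lesssim\Err_t$. As $\hat a_t$ and $U_{t|j}$ are bounded,
\[
\|\Delta(a_t\cdot U_{t|j})\|=\|\hat a_t\cdot\Delta U_{t|j}+\Delta a_t\cdot U_{t|j}\|\lesssim\Err_t.
\]
Likewise $\|\Delta(V_1-\mu_1Q_1)\|\lesssim\|\Delta Q_1\|+\|\Delta\mu_1\|$. By \eqref{eq:m}, this bounds $\Delta D_0=\Delta m_0$. For $j\ge1$, only the summands of \eqref{eq:m} with $t\ge j$ survive in $D_j$ and $\hat D_j$.
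\end{proof}

\subsection{Proof of Theorem~\ref{thm:allocation}}

\begin{proof}
\textbf{Roots and budget.}
By backward induction, $H_t$ has a version that is $(T-t+1)$-Lipschitz in $z$, with $H_t(z)+z$ nonincreasing. (Define it for rational $z$ and extend by continuity.) Also $H_t(0)=P[\sum_{s\ge t}\sigma_s^2\mid\F_{t-1}]\ge0$. So there is a unique root $z_t\ge0$, and
\[
\{z_t\ge z\}=\{H_t(z)\ge0\}\in\F_{t-1}.
\]
On $\{z_t=0\}$ we have $\sigma_s=z_s=0$ almost surely for all $s\ge t$. Thus $\sum_tP\Lambda_t^*$, which is continuous in $\beta$, tends to $\sum_tP(z_t>0)$ as $\beta\to0$ and to $0$ as $\beta\to\infty$. This gives the required $\beta$ in the first case. In the second case, $\one\{z_t>0\}$ is a feasible design and attains the lower bound $\sum_tP\sigma_t^2$.

\textbf{Optimality.}
Fix a design $\Lambda$ and a level $u\in(0,1)$. Put $I_t=\one\{\Lambda_t\ge u\}$ and abbreviate $H_t=H_t(\beta u^2)$. Since $I_t$ is $\F_{t-1}$-measurable and $I_0=1$,
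\[
\sum_{t=1}^TP[I_t(\sigma_t^2-\beta u^2)]=\sum_{t=1}^TP[I_t(H_t-H_{t+1}^+)]
=PH_1^+-\sum_{t=1}^TP[I_{t-1}H_t^+-I_tH_t].
\]
Each bracket in the last sum is nonnegative, because $I_t\le I_{t-1}$. For $\Lambda^*$ each is zero, because then $I_t=I_{t-1}\one\{H_t\ge0\}$. So $\Lambda^*$ maximizes the left side at every level $u$. Next,
\[
\frac{\sigma_t^2}{\Lambda_t}+\beta\Lambda_t=\sigma_t^2+\beta+\int_0^1\bigl(1-\one\{\Lambda_t\ge u\}\bigr)\frac{\sigma_t^2-\beta u^2}{u^2}\,du,
\]
also when $\Lambda_t=0$. The integrand is at least $-\beta$, so we may exchange $P$ and the integral. It follows that $\Lambda^*$ minimizes $\sum_tP[\sigma_t^2/\Lambda_t+\beta\Lambda_t]$ over all designs. As it spends the whole budget, it solves \eqref{eq:opt}.

If every $\sigma_t>0$, then $\sum_tP(z_t>0)=T>BT$. The minimum is finite, since $\Lambda_1=\dots=\Lambda_T=B$ is feasible, and strict convexity gives uniqueness.
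\end{proof}

\section{Proofs of Estimation Results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\begin{proof}
Let $\E_{\ell k}$ denote expectation given the folds other than $k$ and the batches before $\ell$ in fold $k$. For a unit $i$ in batch $\ell$ of fold $k$, and $0\le t\le T$,
\begin{equation}\label{eq:two}
\E_{\ell k}[C_{it}f(X_i)]=P[\Lambda_t^{\ell k}f],\qquad\qquad P[gD_t]=0.
\end{equation}
The first identity is Assumption~\ref{as:experiment}; it holds for any integrable $f$ determined by the conditioning data. The second holds for any bounded $\F_{t-1}$-measurable $g$, by the tower property and $Pm_T=\Phi$.

\medskip\noindent\textbf{Oracle term.}
The $Y_i$ are uniformly bounded, and \eqref{eq:two} gives $\E_{\ell k}Y_i=0$. For $s\le t$ we have $C_{is}C_{it}=C_{it}$, so \eqref{eq:two} also removes the cross terms of $Y_i^2$. Hence
\[
v_{\ell k}:=\E_{\ell k}Y_i^2=\sum_{t=0}^TP\frac{\Lambda_t^{\ell k}D_t^2}{(\Lambda_t^\dagger)^2}
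\ \xrightarrow{\ p\ }\ v_\ell:=\sum_{t=0}^TP\frac{\Lambda_t^{\ell}D_t^2}{(\Lambda_t^\dagger)^2},
\qquad\sum_\ell\kappa_\ell v_\ell=\sum_{t=0}^TP\frac{D_t^2}{\Lambda_t^\dagger}=\sigma_*^2.
\]
Let $Z_\ell$ be the sum of $Y_i/\sqrt n$ over the first $\ell$ batches. Given all earlier batches, the units of batch $\ell$ are independent and have these moments. So the conditional characteristic function of $Z_\ell-Z_{\ell-1}$ at $\theta$ is
\[
\prod_{k=1}^K\Bigl(1-\frac{\theta^2v_{\ell k}}{2n}+O(n^{-3/2})\Bigr)^{n_{\ell k}}\ \xrightarrow{\ p\ }\ e^{-\theta^2\kappa_\ell v_\ell/2}.
\]
It is bounded by one, so it also converges in $L_1$. Thus $\E e^{\mathrm i\theta Z_\ell}=e^{-\theta^2\kappa_\ell v_\ell/2}\,\E e^{\mathrm i\theta Z_{\ell-1}}+o(1)$. Applying this $M$ times gives $Z_M\Longrightarrow\mathcal N(0,\sigma_*^2)$.

\medskip\noindent\textbf{Empirical process term.}
Fix a fold $k$. The score \eqref{eq:score} of its unit $i$ is $\Phi+Y_i+W_i$, where
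\[
W_i=\sum_{t=0}^TC_{it}h_t(X_i),\qquad
h_t=\frac{\Delta D_t}{\hat\Lambda_t}+\Bigl(\frac1{\hat\Lambda_t}-\frac1{\Lambda_t^\dagger}\Bigr)D_t.
\]
By Lemma~\ref{lem:errors}(ii) and Assumption~\ref{as:consistency}, both $\|\Delta D_t\|$ and $\|h_t\|$ are $o_p(1)$. Condition on the other folds, which fixes $h_t$. The variables $W_i-\E_{\ell k}W_i$, with $\ell$ the batch of $i$, are then martingale differences with second moments at most $(\sum_t\|h_t\|)^2$. By the conditional Chebyshev inequality, their average over the fold is $o_p(n^{-1/2})$.

\medskip\noindent\textbf{Drift term.}
Let $\bar\Lambda=\sum_\ell(n_{\ell k}/n_k)\Lambda^{\ell k}$ be the average design used in the fold. By \eqref{eq:two}, the fold average of $\E_{\ell k}W_i$ is $\sum_tP[\bar\Lambda_th_t]$, and the second part of $h_t$ contributes nothing. Since $\sum_{t=0}^T\Delta D_t=\Delta m_T$ and $\bar\Lambda_0=\hat\Lambda_0=1$, this average is exactly
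\begin{equation}\label{eq:drift}
\sum_{t=0}^TP\Bigl[\frac{\bar\Lambda_t}{\hat\Lambda_t}\,\Delta D_t\Bigr]
=P\Delta m_T+\sum_{t=1}^TP\Bigl[\frac{\bar\Lambda_t-\hat\Lambda_t}{\hat\Lambda_t}\,\Delta D_t\Bigr].
\end{equation}
The first term is $o_p(n^{-1/2})$ by Lemma~\ref{lem:errors}(i) and (R1). The $t$th summand on the right has absolute value at most $c^{-1}\|\bar\Lambda_t-\hat\Lambda_t\|\,\|\Delta D_t\|$, and
\[
\|\bar\Lambda_t-\hat\Lambda_t\|\le\max_\ell\|\Lambda_t^{\ell k}-\Lambda_t^\ell\|+M\delta_n+\|\Lambda_t^\dagger-\hat\Lambda_t\|.
\]
By Lemma~\ref{lem:errors}(ii), (R2a) and (R2b), that summand is $o_p(n^{-1/2}+\delta_n)$. Averaging over the $K$ folds proves \eqref{eq:linear}, and Slutsky's lemma gives case (a). In case (b), use the finite-sample mixture in place of $\Lambda^\dagger$ in the last display. The term $M\delta_n$ then does not arise.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

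\begin{proof}
Take $T=1$, one state, one action, no proxies and $R_1\sim\mathrm{Bernoulli}(1/2)$. Then $\mu_1=1$ and $\Phi=Q_1=b_1=1/2$. Use two batches with fixed annotation probabilities $3/4$ and $1/4$. Give the first batch $\lfloor(1/2+d_n)n\rfloor$ units, and split each batch as evenly as possible among the folds. Then $\kappa_1=\kappa_2=1/2$, $\Lambda_1^\dagger=1/2$ and $\delta_n\sim d_n$.

Let $\hat\mu_1=1$ and $\hat Q_1=\hat\Lambda_1=1/2$. Let $\hat b_1=1/2-e_n$, where $e_n=(\sqrt n\,d_n)^{-1/2}\to0$. All the assumptions hold, and the three products vanish. The scores $\hat b_1+2C_1(R_1-\hat b_1)$ are independent and bounded, and the average annotation probability is $(1+d_n)/2+O(1/n)$. Hence $\Var(\hat\psi)=O(1/n)$, while
\[
\sqrt n\,(\E\hat\psi-\Phi)=\sqrt n\,d_ne_n+o(1)=(\sqrt n\,d_n)^{1/2}+o(1)\longrightarrow\infty.\qedhere
\]
\end{proof}

\end{document}
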